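# A PALEY–WIENER THRESHOLD FOR CONVEX CONTRASTS THAT COVER ALL ONE-SIDED SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The support width gives a contrast for blind source separation (BSS) that is convex in the mixing angle, but it requires bounded sources. We show that a logarithmic integral of the characteristic function gives a strictly convex contrast for all finite-variance sources satisfying the Paley–Wiener condition. These include every source bounded on one side.

We then prove a matching limit. Let a class contain the one-sided sources and a single source violating the condition, and let it be closed under independent sums, independent summands and stable filtering. On this class, every contrast that is bounded above, continuous in the angle and convex on each quadrant is constant on the mixtures of asymmetric binary sources. Among additive widths that are finite on one-sided sources, the logarithmic integral is, up to a factor, the smallest and the only lower semicontinuous one.

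## 1. INTRODUCTION

In linear BSS, one observes $\mathbf x=\mathbf A\mathbf s$, where $\mathbf A$ is invertible and the sources $s_1,\dots,s_n$ are independent, with zero mean and unit variance. After whitening, an output takes the form

$$y=\sum_{i=1}^n w_is_i,\qquad \sum_{i=1}^n w_i^2=1. \tag{1}$$

For $n=2$, it depends on one angle:

$$y=s_1\cos\theta+s_2\sin\theta. \tag{2}$$

A source is extracted by maximizing a contrast $\mathcal C$, which is a function of the law of $y$. If $\mathcal C$ is strictly convex in $\theta$ on each quadrant, its local maxima can only occur at multiples of $\pi/2$.

Building on work of Pham [1], Vrins, Verleysen and Jutten [2] showed that minus the support width $\|\Omega_y\|$ has this property for bounded sources. The reason is the identity

$$\|\Omega_y\|=\sum_i|w_i|\,\|\Omega_{s_i}\|. \tag{3}$$

For unbounded sources they proposed pseudo-bounds, and reported simulations in which convexity was preserved. Later developments of the method still require bounded sources [3, 4, 5], or one finite endpoint [6].

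Other criteria accept unbounded sources but do not offer this convexity. The kurtosis avoids mixing maxima when the source kurtoses are non-zero [7]. So do some contrasts built on the logarithm of the characteristic function [8], under a sign condition on a third derivative [9]. The entropy has mixing optima [10].

In this paper, we locate the limit of convexity for source classes that contain all one-sided sources and have the closure properties stated in the abstract. With $\Phi_u$ denoting the characteristic function of $u$, the limit is the condition

$$\int_{-\infty}^{\infty}\frac{-\log|\Phi_u(t)|}{1+t^2}\,dt<\infty, \tag{4}$$

known in filter theory as the Paley–Wiener criterion [11]. Its sufficiency is short to prove. Its necessity is the main result, and requires neither additivity of the contrast nor any regularity of the source that violates (4).

Our tools come from the arithmetic of probability laws. Integrals of $-\log|\Phi_u|$ have served there as additive functionals since Khinchin (see [12]). Additive functionals have been classified under continuity assumptions [13] and under monotonicity assumptions [14], neither of which holds for the functional studied here. We also use a quantitative form of the convolution quotient theorem of Ruzsa and Székely [15].

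Section 2 constructs the contrast. Section 3 shows that copies of one source can be converted into copies of another, at a rate given by their logarithmic integrals. Section 4 derives the lower bound and the impossibility result.

## 2. SPECTRAL WIDTH OF MIXTURES

All variables below are real and centered, with finite variance, and are identified with their laws. The terms of a sum are independent, and $u_1,u_2,\dots$ denote copies of $u$. A variable is *one-sided* if it is bounded below or bounded above. Semicontinuity refers to convergence in law. We write $\mathrm{sd}(u)$ for the standard deviation, and

$$\psi_u(t)=-\log|\Phi_u(t)|\in[0,\infty].$$

This function is even, and is $O(t^2)$ near zero.

### 2.1. A convex contrast

**Definition 1 (Width measure)** *A width measure is a function $W$ from laws to $[0,\infty]$ that vanishes exactly at $u=0$ and satisfies $W(u+v)=W(u)+W(v)$ and $W(\alpha u)=|\alpha|W(u)$ for $\alpha\ne0$.*

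**Definition 2 (Spectral width)** *The spectral width of $u$ is*

$$\Lambda(u)=\frac4\pi\int_0^\infty\frac{\psi_u(t)}{t^2}\,dt. \tag{5}$$

*The class $\mathcal P$ consists of the variables with $\Lambda(u)<\infty$, that is, those satisfying (4).*

**Theorem 1** *The spectral width is a lower semicontinuous width measure. If $u\ge-l$, then $\Lambda(u)\le2l$. In particular, $\mathcal P$ contains all one-sided variables, and $\Lambda(u)\le\|\Omega_u\|$.*

Proof: Additivity follows from $\psi_{u+v}=\psi_u+\psi_v$, and homogeneity from a change of variable. If $\Lambda(u)=0$, then $|\Phi_u|\equiv1$, so $u=0$. Fatou's lemma gives lower semicontinuity.

Suppose that $u\ge-l$. The function $F(z)=E\,e^{\mathrm iz(u+l)}$ is bounded and analytic in the upper half-plane, and continuous up to the real axis. The Poisson–Jensen inequality for such functions [16, Ch. II] states that, for $a>0$,

$$\log|F(\mathrm ia)|\le\frac1\pi\int_{-\infty}^\infty\frac{a\log|F(t)|}{t^2+a^2}\,dt .$$

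Here $\log|F(t)|=-\psi_u(t)$, and $F(\mathrm ia)\ge e^{-al}$ by convexity of the exponential. Dividing by $a$ and letting $a\downarrow0$ gives $\Lambda(u)\le2l$. The remaining claims follow by applying this bound to $u$ and $-u$. ∎

**Corollary 1 (Convexity of $-\Lambda$)** *Let the sources belong to $\mathcal P$. For $n=2$, the contrast $-\Lambda(y)$ is continuous in $\theta$ and strictly convex on each closed quadrant. For every $n\ge2$, its local maxima on the sphere are exactly the vectors $\pm\mathbf e_i$.*

Proof: Theorem 1 gives $\Lambda(y)=\sum_i|w_i|\Lambda(s_i)$, so we can argue as in [2]. Inside a quadrant, the second derivative of $-\Lambda(y)$ equals $\Lambda(y)>0$. If $\mathbf w$ has two non-zero entries, the same computation in their plane shows that $\mathbf w$ is not a local maximum. If $w_i^2=1-\delta^2$ with $\delta>0$ small, then

$$\Lambda(y)\ge\sqrt{1-\delta^2}\,\Lambda(s_i)+\delta\min_j\Lambda(s_j)>\Lambda(s_i).\qquad ∎$$

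### 2.2. Examples

For symmetric binary sources, $\Lambda$ equals the support width, because $\int_0^\infty-\log|\cos t|\,t^{-2}dt=\pi/2$. At the other extreme, $\Lambda$ is infinite when $|\Phi_u|$ decays exponentially. This is the case for logistic sources, finite Gaussian mixtures, and any source with added Gaussian noise.

Two subclasses of $\mathcal P$ will be used in the proofs.

**Definition 3 (Tame variable)** *A variable $v\neq 0$ is tame if $\inf_t|\Phi_v(t)|>0$.*

A non-zero variable with an atom of mass $p>1/2$ is tame, whatever its tails, since $|\Phi_v|\ge2p-1$. This covers asymmetric binary sources, whose two values have different probabilities. Non-zero finite linear combinations of tame variables are tame.

**Definition 4 (Jump noise)** *A jump noise is a variable $\xi$ with*

$$\Phi_\xi(t)=\exp\int(e^{\mathrm itx}-1-\mathrm itx)\,\nu(dx),$$

*where the Lévy measure $\nu$ is such that $J(\xi)=\int|x|\,d\nu$ and $\mathrm{Var}(\xi)=\int x^2d\nu$ are finite.*

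Separating the positive and negative jumps shows that a jump noise is the sum of two one-sided variables. The quantity $J$ is additive, and $J(\alpha\xi)=|\alpha|J(\xi)$. A series of jump noises is a jump noise if their values of $J$ and their variances are summable.

We write $\zeta$ for the Laplace variable with density $e^{-|x|}/2$. It is a jump noise with Lévy density $e^{-|x|}/|x|$, so $J(\zeta)=\mathrm{Var}(\zeta)=2$. We put

$$\ell(t)=\psi_\zeta(t)=\log(1+t^2).$$

## 3. CONVERTING ONE SOURCE INTO ANOTHER

Throughout this section, $u$ is arbitrary, $v$ is tame, and $\beta>0$ is a rational number such that

$$\beta\Lambda(v)<\Lambda(u)\le\infty. \tag{6}$$

We show that copies of $u$ of total weight one, together with a small jump noise, contain copies of $v$ of total weight $\beta$ as a summand. We first compare the moduli of the characteristic functions. Their quotient then defines a signed density, which the noise makes positive.

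### 3.1. Comparing the moduli

**Lemma 1** *For every $\epsilon>0$, there are non-empty finite sums $U=\sum a_iu_i$, $V=\sum b_jv_j$ and $Z=\sum c_k\zeta_k$, with positive coefficients, such that*

$$\sum b_j=\beta\sum a_i,\qquad \sum c_k\le\epsilon\sum a_i,\qquad \psi_U+\psi_Z\ge\psi_V+\ell. \tag{7}$$

Proof: By (6) and monotone convergence, there is a finite $K$ such that $d=\min(\psi_u,K)-\beta\psi_v$ satisfies $\int_0^\infty d(t)t^{-2}dt>0$. Since $v$ is tame, $d$ is continuous and $|d(t)|\le K_1\min(t^2,1)$ for some $K_1$.

The function $\gamma(x)=e^{-x}d(e^x)$ is continuous, satisfies $|\gamma(x)|\le K_1e^{-|x|}$, and has a positive integral. Its Riemann sums $\delta\sum_{i\in\mathbb Z}\gamma(x-i\delta)$ converge to that integral as $\delta\downarrow0$, uniformly in $x$. Taking $\delta=\log q$ and $x=\log t$, we can therefore fix a rational $q>1$ such that

$$\sum_{i\in\mathbb Z}q^id(q^{-i}t)\ge0\qquad\text{for all }t>0. \tag{8}$$

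Let $D_N(t)$ be the part of this sum with $0\le i<N$. Put $R=q^N$ and $K_2=K_1q/(q-1)$. In absolute value, the terms with $i<0$ contribute at most $K_2$, and those with $i\ge N$ at most $K_2t^2/R$. Hence

$$D_N(t)\ge-K_2(1+t^2/R).$$

We use this bound for $1\le t\le R$. For $t\le1$ and $t\ge R$ we use, respectively, the direct bounds $|D_N(t)|\le K_2t^2$ and $|D_N(t)|\le K_2R$. In all three ranges,

$$D_N(t)\ge-K_2\left[\min(t^2,1)+R\min(t^2/R^2,1)\right].$$

Fix an integer $L\ge2K_2+1$, which does not depend on $N$. Since $\min(t^2,1)\le2\ell(t)$,

$$D_N(t)+L\left[\ell(t)+R\,\ell(t/R)\right]\ge\ell(t). \tag{9}$$

Take $N\ge2L/\epsilon$, and a positive integer $P$ such that $Pq^i$ and $P\beta q^i$ are integers for $0\le i\le N$. For each $0\le i<N$, put $Pq^i$ copies of $u$ in $U$ and $P\beta q^i$ copies of $v$ in $V$, all with coefficient $q^{-i}$. In $Z$, put $PL$ copies of $\zeta$ with coefficient $1$ and $PLR$ copies with coefficient $1/R$.

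The three coefficient sums are $PN$, $\beta PN$ and $2PL$. By (9), $\psi_U+\psi_Z-\psi_V\ge P\ell\ge\ell$. ∎

### 3.2. Powers of the quotient

**Lemma 2** *With $U,V,Z$ as in Lemma 1, let $f=\Phi_U\Phi_Z/\Phi_V$. For each integer $m\ge1$, $f^m$ is the Fourier transform of a real integrable function $\sigma_m$ with $\int\sigma_m=1$ and $\int x\sigma_m=0$. As $m\to\infty$,*

$$\int|\sigma_m|=O(1),\qquad\int x^2|\sigma_m|=O(m). \tag{10}$$

Proof: For $F(t)=\int e^{\mathrm itx}\rho(x)dx$, write $\|F\|_*=\int|\rho|$. This norm is submultiplicative, and it remains finite when $F$ is multiplied by the transform of a finite measure. We use the Carlson–Beurling inequality: if $F$ is $C^1$ and $F,F'\in L^2$, then

$$\|F\|_*^2\le\|F\|_2\,\|F'\|_2. \tag{11}$$

It follows from the Cauchy–Schwarz inequality with weight $a^2+x^2$, optimization in $a$, and Plancherel's identity.

We first check that $\|f\|_*$ and $\|f''\|_*$ are finite. Let $H=\Phi_Z/\Phi_V$. Then $H''=H_1+H_2\Phi_V''$, where

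$$H_1=\frac{\Phi_Z''}{\Phi_V}-\frac{2\Phi_Z'\Phi_V'}{\Phi_V^2}+\frac{2\Phi_Z(\Phi_V')^2}{\Phi_V^3},\qquad H_2=-\frac{\Phi_Z}{\Phi_V^2}.$$

The function $\Phi_V$ is bounded away from zero and has two bounded continuous derivatives. The function $\Phi_Z$ and all its derivatives are $O((1+t^2)^{-1})$. Thus (11) applies to $H$, $H'$, $H_1$ and $H_2$. Moreover, $\Phi_V''$, $\Phi_U$, $\Phi_U'$ and $\Phi_U''$ are transforms of finite measures. Leibniz's rule for $f=\Phi_UH$ gives the claim.

It follows that $\sigma_m$ exists and has a finite absolute second moment. It is real because $f(-t)=\overline{f(t)}$. Its mass and mean are given by $f(0)=1$ and $f'(0)=0$.

Since $f''$ is bounded, $|f'(t)|=O(|t|)$. By (7), $|f(t)|\le(1+t^2)^{-1}$. For fixed $j$, we have $\int t^{2j}(1+t^2)^{-2m}dt=O(m^{-j-1/2})$. Therefore

$$\|f^m\|_2=O(m^{-1/4}),\qquad\|(f^m)'\|_2=O(m^{1/4}),\qquad\|(f^m)''\|_2=O(m^{3/4}).$$

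By (11), $\|f^m\|_*=O(1)$ and $\|(f^m)'\|_*=O(m^{1/2})$. The latter means that $\|f'f^{m-1}\|_*=O(m^{-1/2})$. Finally, choose integers $a,b$ with $a+b=m-2$ and $|a-b|\le1$, and write

$$(f^m)''=mf''f^{m-1}+m(m-1)(f'f^a)(f'f^b).$$

Both terms have norm $O(m)$, and $\|(f^m)''\|_*=\int x^2|\sigma_m|$. ∎

### 3.3. Restoring positivity

Ruzsa and Székely [15] showed that a signed density of positive mass can be made non-negative by convolution with a probability law. The geometric series below is their device, and Laplace kernels play a similar role in [14]. We need a bound on the size of the convolving law.

**Lemma 3** *Let $\sigma$ be a real function with $\int\sigma=1$ and $\int x\sigma=0$. Suppose that $A=\int|\sigma|$ and $B=\int x^2|\sigma|$ are finite, and put $\lambda=\sqrt{AB}$. There is a jump noise $\xi$ with $J(\xi)\le6\lambda$ and $\mathrm{Var}(\xi)\le10\lambda^2$ such that $\hat\sigma\,\Phi_\xi$ is the characteristic function of a centered variable with finite variance.*

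Proof: The positive and negative parts $\sigma^\pm$ have masses $(A\pm1)/2$, and $\int|x||\sigma|\le\lambda$. Let $\kappa$ be the density of $2\lambda\zeta$. Since $\kappa(x-x')\ge\kappa(x)(1-|x'|/(2\lambda))$,

$$\sigma^+*\kappa\ge\left(\frac{A+1}2-\frac12\right)\kappa=\frac A2\,\kappa.$$

Let $\tau=2\sigma^-/A$, whose mass is $p=1-1/A<1$. With $\delta_0$ the unit mass at zero, we have $\sigma*\kappa\ge\frac A2\,\kappa*(\delta_0-\tau)$. Convolving with the probability measure $\eta=(1-p)\sum_{k\ge0}\tau^{*k}$ gives

$$\sigma*\kappa*\eta\ge\frac A2(1-p)\,\kappa\ge0. \tag{12}$$

The transform of $\eta$ is $(1-p)/(1-\hat\tau)$. Hence $\eta$ is compound Poisson, with Lévy measure $\nu=\sum_{k\ge1}\tau^{*k}/k$. For $j=1,2$, we have $\int|x|^j\tau^{*k}\le k^jp^{k-1}\int|x|^j\tau$. Summing over $k$,

$$\int|x|\,d\nu\le A\int|x|\tau\le2\lambda,\qquad\int x^2d\nu\le A^2\int x^2\tau\le2\lambda^2.$$

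Let $\xi$ have the law $\kappa*\eta$, shifted to zero mean. The Laplace factor adds $4\lambda$ to $J$ and $8\lambda^2$ to the variance, which gives the stated bounds. By (12), the convolution of $\sigma$ with the law of $\xi$ is non-negative. It has mass one, mean zero and a finite second moment. ∎

**Theorem 2 (Conversion)** *Let $v$ be tame, and let $\beta>0$ be rational with $\beta\Lambda(v)<\Lambda(u)$. For every $\epsilon>0$, there are finitely many positive coefficients with $\sum a_i=1$ and $\sum b_j=\beta$, a jump noise $\xi$ with $J(\xi)+\mathrm{Var}(\xi)\le\epsilon$, and a variable $r$, such that*

$$\sum_ia_iu_i+\xi\ \overset d=\ \sum_jb_jv_j+r. \tag{13}$$

Proof: Apply Lemma 1 with $\epsilon/4$, and let $S$ be the sum of the coefficients of $U$. Lemmas 2 and 3 give jump noises $\xi_m$ and variables $r_m$ with $f^m\Phi_{\xi_m}=\Phi_{r_m}$, where $J(\xi_m)=O(\sqrt m)$ and $\mathrm{Var}(\xi_m)=O(m)$. Multiplying by $\Phi_V^m$ gives

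$$\sum_{k=1}^mU_k+\sum_{k=1}^mZ_k+\xi_m\ \overset d=\ \sum_{k=1}^mV_k+r_m .$$

Divide both sides by $mS$. The copies of $u$ then have total weight $1$, and those of $v$ have total weight $\beta$. The noise $\xi=(\sum_k Z_k+\xi_m)/(mS)$ satisfies $J(\xi)\le\epsilon/2+O(m^{-1/2})$ and $\mathrm{Var}(\xi)=O(1/m)$. It remains to take $m$ large. ∎

## 4. THE LIMIT OF CONVEX CONTRASTS

### 4.1. Width measures

We first consider contrasts that keep the additive form (3).

**Theorem 3 (Lower bound and uniqueness)** *Let $W$ be a width measure that is finite on all one-sided variables. There is a constant $0<c<\infty$ such that*

$$W(u)\ge c\,\Lambda(u)\qquad\text{for every }u, \tag{14}$$

*with equality for tame variables. If $W$ is lower semicontinuous, then $W=c\Lambda$.*

Proof: Jump noises are sums of two one-sided variables, so $W$ is finite on them. We claim that $W(\xi)\to0$ when $J(\xi)+\mathrm{Var}(\xi)\to0$. Otherwise, there would be $\delta>0$ and jump noises $\xi_k$ with $J(\xi_k)+\mathrm{Var}(\xi_k)\le2^{-k}$ and $W(\xi_k)\ge\delta$. Their sum would be a jump noise whose width is at least $k\delta$ for every $k$, a contradiction.

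Apply $W$ to (13), drop $W(r)\ge0$, and let $\epsilon\to0$. For tame $v$, we obtain

$$W(u)\ge\beta W(v)\qquad\text{for all rational }0<\beta<\Lambda(u)/\Lambda(v). \tag{15}$$

Fix an asymmetric binary variable $v_0$, and put $c=W(v_0)/\Lambda(v_0)$. Taking $v=v_0$ in (15) proves (14). Taking $u=v_0$ proves $W(v)\le c\Lambda(v)$ for every tame $v$.

Now suppose that $W$ is lower semicontinuous, and let $u\ne0$. For $0<\epsilon<1$, let $v_\epsilon$ have characteristic function $\epsilon+(1-\epsilon)|\Phi_u|^2$. This variable is tame, and converges in law to $u_1-u_2$ as $\epsilon\to0$. Since $\Phi_{v_\epsilon}\ge|\Phi_u|^2$,

$$2W(u)\le\liminf_{\epsilon\to0}W(v_\epsilon)=c\liminf_{\epsilon\to0}\Lambda(v_\epsilon)\le2c\Lambda(u).\qquad ∎$$

### 4.2. General convex contrasts

We now drop additivity.

**Definition 5 (Source model)** *A source model is a set $\mathcal M$ of variables with two properties:*

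*(a) $u+v\in\mathcal M$ if and only if $u\in\mathcal M$ and $v\in\mathcal M$;*

*(b) if $u\in\mathcal M$ and $\sum|a_i|<\infty$, then $\sum a_iu_i\in\mathcal M$.*

Property (b) says that a stable filter driven by an i.i.d. source of the model has its output in the model. The bounded variables form a model. So does $\mathcal P$, by Theorem 1 and the identity $\psi_{\sum a_iu_i}(t)=\sum\psi_u(a_it)$.

**Definition 6 (Convex contrast)** *A convex contrast on $\mathcal M$ is a real function $\mathcal C$ of the unit-variance laws of $\mathcal M$ that is bounded above and has the following property. For all unit-variance $s_1,s_2\in\mathcal M$, the function $\theta\mapsto\mathcal C(s_1\cos\theta+s_2\sin\theta)$ is continuous, and convex on each closed quadrant.*

Examples are $-\|\Omega_y\|$ on the bounded variables and $-\Lambda$ on $\mathcal P$. For $u\neq0$, we write $\mathcal C(u)$ for $\mathcal C(u/\mathrm{sd}(u))$.

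**Lemma 4** *Let $\mathcal C$ be a convex contrast on $\mathcal M$, let $v\in\mathcal M$ have unit variance, and put $\Delta(u)=\max\{\mathcal C(u)-\mathcal C(v),0\}$. If $y=r+\sum_{j=1}^kb_jv_j$, with $0\ne r\in\mathcal M$ and $b_j>0$, then*

$$\Delta(y)\le\exp\left(-\frac{2\sum_jb_j}{\pi\,\mathrm{sd}(y)}\right)\Delta(r). \tag{16}$$

Proof: After normalization, $r+b_1v_1$ is the mixture (2) of $r/\mathrm{sd}(r)$ and $v_1$. Its angle $\theta\in(0,\pi/2)$ satisfies

$$\theta\ge\sin\theta=\frac{b_1}{\mathrm{sd}(r+b_1v_1)}\ge\frac{b_1}{\mathrm{sd}(y)}.$$

Convexity on $[0,\pi/2]$ gives $\Delta(r+b_1v_1)\le(1-2\theta/\pi)\Delta(r)\le e^{-2\theta/\pi}\Delta(r)$. Add the remaining terms one at a time. ∎

**Theorem 4 (Threshold for convexity)** *Let $\mathcal M$ be a source model containing all one-sided variables.*

*(i) If $\mathcal M\subseteq\mathcal P$, then $-\Lambda$ is an upper semicontinuous convex contrast on $\mathcal M$. It is strictly convex on each quadrant for every pair of sources.*

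*(ii) If $\mathcal M\not\subseteq\mathcal P$, then every convex contrast $\mathcal C$ on $\mathcal M$ equals $\sup\mathcal C$ at every tame variable of $\mathcal M$. In particular, $\mathcal C$ is constant on the mixtures of asymmetric binary sources. If $\mathcal C$ is upper semicontinuous, it is constant everywhere.*

Proof: Part (i) follows from Theorem 1 and Corollary 1.

For (ii), take $u\in\mathcal M$ with $\Lambda(u)=\infty$, and a tame $v\in\mathcal M$ of unit variance. For each $k\ge1$, apply Theorem 2 with $\beta=4^k$ and $\epsilon=1$, and let $z^{(k)}$ be the left side of (13). Define

$$z=\sum_{k\ge1}2^{-k}z^{(k)}.$$

This series converges in mean square. It consists of copies of $u$ of total weight one, plus a jump noise. Hence $z\in\mathcal M$ and $z\ne0$.

Let $s\in\mathcal M$ have unit variance, let $0<\theta<\pi/2$, and put

$$y=s\cos\theta+\frac z{\mathrm{sd}(z)}\sin\theta.$$

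For a given $k$, replace $z^{(k)}$ by the right side of (13). This gives $y\overset d=r+\sum_jb_jv_j$, with

$$\sum_jb_j=\frac{2^k\sin\theta}{\mathrm{sd}(z)}.$$

The remainder $r$ depends on $k$. It is non-zero because it has $s\cos\theta$ as a summand, and it belongs to $\mathcal M$ by (a). Since $\Delta$ is bounded, letting $k\to\infty$ in (16) gives $\mathcal C(y)\le\mathcal C(v)$. Letting $\theta\to0$ then gives $\mathcal C(s)\le\mathcal C(v)$. As $s$ was arbitrary, $\mathcal C(v)=\sup\mathcal C$. This applies to all mixtures (1) of asymmetric binary sources, which are bounded and tame.

For the last claim, it suffices to show that bounded tame laws are dense among the unit-variance laws. Approximate a given variable in mean square by one taking finitely many values on a lattice of step $h$. The modulus of its characteristic function is $|Q(e^{\mathrm iht})|$, where the coefficients of the polynomial $Q$ are its probabilities. Replace $Q(X)$ by $Q(\rho X)/Q(\rho)$, with $\rho$ close to one. For all but finitely many $\rho$, the new polynomial has no zero on the unit circle. Centering and rescaling give the required tame approximation. ∎

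### 4.3. Pseudo-bounds and robustness

The proof of Lemma 4 uses only convexity for the pairs formed by $v$ and a partial sum. It has two further consequences, which do not involve one-sided sources.

**Proposition 1** *Let $\mathcal C$ be any real function of the unit-variance finite mixtures of non-degenerate Gaussian densities. Suppose that it is convex on each closed quadrant for every pair of such sources. Then the standard Gaussian $g$ is a global maximizer of $\mathcal C$.*

Proof: Such a source can be written $s=r+\delta g$, where $\delta>0$ and $r$ is again a Gaussian mixture. Split $\delta g$ into $k$ copies of $g$ with coefficients $\delta/\sqrt k$. All partial sums are Gaussian mixtures, so (16) with $v=g$ gives $\Delta(s)\le e^{-2\delta\sqrt k/\pi}\Delta(r)$. Let $k\to\infty$. ∎

The pseudo-bound contrast of [2] is minus the distance between the outermost points where the output density equals a threshold $\epsilon$. For $0<\epsilon<0.24$, its value at $g$ is below $-2$. Its value at a symmetric bimodal source tends to $-2$ as the modes narrow. By Proposition 1, it is non-convex for some pair of Gaussian mixture sources at every such threshold.

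**Proposition 2** *On any source model, a convex contrast that is continuous for convergence in law is constant.*

Proof: For unit-variance $s,v\in\mathcal M$, let $y_k=s+k^{-3/4}\sum_{j=1}^kv_j$. After normalization, $y_k$ converges in law to $s$. The total weight of the copies of $v$ is $k^{1/4}$, so (16) gives $\Delta(y_k)\to0$. Hence $\mathcal C(s)\le\mathcal C(v)$, and $s$ and $v$ can be exchanged. ∎

## 5. DISCUSSION AND CONCLUSION

The convexity found in [2] extends to all finite-variance sources satisfying (4), including Laplace, one-sided and sparse sources with an atom of mass above $1/2$. Condition (4) restricts the smoothness of a source and allows arbitrary tails of finite variance. By Theorem 4, $\mathcal P$ is the largest source model that contains the one-sided sources and admits a strictly convex contrast in the sense of Definition 6. On any larger model, such contrasts already fail on two bounded binary sources.

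The negative result has a definite scope. Narrower families can have convex contrasts of their own: on finite linear combinations of logistic sources, $-\lim_{t\to\infty}\psi_y(t)/t$ is strictly convex on each quadrant. We have not classified the models that omit some one-sided sources. Convexity is also only a sufficient way of avoiding mixing maxima, so Theorem 4 does not exclude criteria such as the kurtosis.

All statements concern exact laws. Proposition 2 shows that a discontinuity with respect to the law, which $\Lambda$ shares with the support width, cannot be avoided. How accurately $\Lambda$ can be estimated from samples remains to be studied.

## 6. REFERENCES

[1] D.-T. Pham, "Blind separation of instantaneous mixture of sources based on order statistics," *IEEE Trans. Signal Processing*, vol. 48, pp. 363–375, 2000.

[2] F. Vrins, M. Verleysen and C. Jutten, "SWM: a class of convex contrasts for source separation," *Proc. ICASSP*, 2005.

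[3] D.-T. Pham and F. Vrins, "Discriminacy of the minimum range approach to blind separation of bounded sources," *Proc. ESANN*, 2006.

[4] F. Vrins, J. A. Lee and M. Verleysen, "A minimum-range approach to blind extraction of bounded sources," *IEEE Trans. Neural Networks*, vol. 18, pp. 809–822, 2007.

[5] S. Cruces, "Bounded component analysis of linear mixtures: a criterion of minimum convex perimeter," *IEEE Trans. Signal Processing*, vol. 58, pp. 2141–2154, 2010.

[6] J. A. Lee, F. Vrins and M. Verleysen, "Blind source separation based on endpoint estimation with application to the MLSP 2006 data competition," *Neurocomputing*, vol. 72, pp. 47–56, 2008.

[7] N. Delfosse and P. Loubaton, "Adaptive blind separation of independent sources: a deflation approach," *Signal Processing*, vol. 45, pp. 59–83, 1995.

[8] A. Yeredor, "Blind source separation via the second characteristic function," *Signal Processing*, vol. 80, pp. 897–902, 2000.

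[9] S. Kumar, P. Sarkar, P. Bickel and D. Bean, "Nonparametric evaluation of noisy ICA solutions," arXiv:2401.08468.

[10] F. Vrins, D.-T. Pham and M. Verleysen, "Mixing and non-mixing local minima of the entropy contrast for blind source separation," *IEEE Trans. Information Theory*, vol. 53, pp. 1030–1042, 2007.

[11] R. E. A. C. Paley and N. Wiener, *Fourier transforms in the complex domain*, American Mathematical Society, 1934.

[12] I. Z. Ruzsa and G. J. Székely, *Algebraic probability theory*, Wiley, 1988.

[13] L. Mattner, "What are cumulants?," *Documenta Mathematica*, vol. 4, pp. 601–622, 1999.

[14] T. Fritz, X. Mu and O. Tamuz, "Monotone additive statistics on heavy-tailed convolution semigroups," arXiv:1912.01733.

[15] I. Z. Ruzsa and G. J. Székely, "Convolution quotients of nonnegative functions," *Monatshefte für Mathematik*, vol. 95, pp. 235–239, 1983.

[16] J. B. Garnett, *Bounded analytic functions*, Academic Press, 1981.
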